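# Even a Perfect Curator Needs $d^{3/2}$ Samples to Stop Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether filtering synthetic data can prevent the collapse of a generative model that is repeatedly refitted to its own samples. In each round, a curator who knows the true distribution keeps any $n$ of $N$ generated points in $\mathbb R^d$. For the standard Gaussian model, with a fixed fraction of the points kept, we prove a sharp transition at $n\asymp d^{3/2}$ and determine its constant. When half of the points are kept, the threshold is $\sqrt{\pi/12}\,d^{3/2}$. Below it every curator fails, although $O(d)$ real samples would estimate the covariance within a constant factor. The cause is a bias toward low rank: at most $O(n^{2/3})$ eigenvalues of the covariance survive. This bound holds for every selection rule and every moment-matching Lipschitz generator. Above the threshold, and up to $n\asymp d^2$, the best long-run error has order $d^4/n^2$, the square of the error obtained from real data.

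## 1 Introduction

Generative models are increasingly trained on data produced by earlier models. When this is repeated, the learned distribution can lose its diversity, a failure known as model collapse. The standard example is a Gaussian refitted to a fixed number of its own samples, whose covariance tends to zero almost surely [2, 3]. Known remedies mix in real data [4], accumulate past data [5], or let the sample size grow [6].

Another remedy is curation, in which one generates more than is needed and keeps the good samples. Feng et al. [7] showed that a verifier can make synthetic data useful for training a linear classifier. Ferbach et al. [8] showed that, with infinite samples, curation by a reward model optimizes the reward. For linear regression, Yi et al. [9] found that verified retraining moves the estimate toward the verifier's own belief. More recently, Qiao et al. [10] showed that biased selection can itself drive a Gaussian covariance to zero.

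Each of these works analyzes a prescribed kind of filter. To our knowledge, the limits of curation itself have remained open, even for Gaussians: *with a fixed number of samples per round, when can the best possible curator prevent collapse?*

**Table 1: Settings and conclusions of analyses of recursive training.**

| Paper | Model | Selection | Result |
|---|---|---|---|
| [2, 3] | Gaussian | None | Covariance tends to zero |
| [7] | Linear classifier | Given verifier | Verification helps in one round |
| [8] | Densities, infinite samples | Given reward | Reward is optimized |
| [9] | Linear regression | Given verifier | Limit is set by the verifier |
| [10] | Gaussian | Given biased score | Covariance tends to zero |
| Here | Moment-matching Lipschitz generator | Any rule, $N=O(n)$ | Limiting rank $O(n^{2/3})$ |
| Here | Gaussian | Best rule, $n/N$ fixed | Sharp threshold at $n\asymp d^{3/2}$ |

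**Contributions.** We answer this question for the Gaussian model. We give the threshold up to constants for all sample sizes, selection strengths and learning rates, and its exact constant for full retraining with a fixed kept fraction.

Our starting point is an idea of Galanti, Siegel, Gupte and Poggio [1] about SGD with weight decay: a matrix that is shrunk in all directions and replenished by low-rank updates becomes nearly low rank, whatever the data are. An argument that does not depend on the data also applies to data chosen by a curator. We develop a version of it for volumes, which still works when the updates in one round span the whole space.

Tracking volumes is classical for products of independent random matrices [11]. Bounding selection bias by the number of available choices is familiar from adaptive data analysis [12].

## 2 Problem Setup

We consider a sequence of generators on $\mathbb R^d$ with means $m_t$ and covariances $C_t$, starting from a fixed $m_0$ and $C_0\succ0$. The true distribution has mean $m_*$ and covariance $C_*\succ 0$. The setup below is affine invariant, so we take $m_*=0$ and $C_*=I$.

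**Generator.** In round $t$, a sample is $x=m_t+C_t^{1/2}g_t(\xi)$. Here $\xi$ is a standard Gaussian vector of any dimension, $g_t$ is $L$-Lipschitz, and $g_t(\xi)$ has mean zero and identity covariance. The map $g_t$ may depend on the past and may be a network of any width or depth. The *Gaussian model* is $g_t(\xi)=\xi$.

**Curation.** The generator draws $N$ independent samples, and the curator keeps a set $S\subseteq[N]$ of size $n$. The choice may use the true distribution, the history, all $N$ samples jointly, and private randomness. We measure its strength by
$$h=\log(eN/n),\qquad\text{so that}\qquad \binom Nn\le e^{nh}.$$

**Retraining.** Fix a learning rate $c\in(0,1]$. The next generator matches the mean and covariance of a mixture with weight $1-c$ on the current generator and weight $c$ on the kept points. Writing $y_i=x_i-m_t$ and $\bar y=\frac1n\sum_{i\in S}y_i$, this gives
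$$m_{t+1}=m_t+c\bar y,\qquad C_{t+1}=(1-c)C_t+\frac cn\sum_{i\in S}y_iy_i^\top-c^2\bar y\bar y^\top. \tag{1}$$
For the Gaussian model, $c=1$ is maximum likelihood refitting. When we say *with temperature*, the curator may also multiply $C_{t+1}$ by any positive scalar.

**Error.** We measure the covariance error by
$$\mathrm{err}_t=\mathrm{KL}\big(\mathcal N(0,C_t)\,\|\,\mathcal N(0,I)\big)=\tfrac12(\operatorname{tr}C_t-d-\log\det C_t),$$
and its long-run value by $\mathcal E=\limsup_T\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t$. The relevant scales are
$$r=\Big(\frac{n^2h}{c^2}\Big)^{1/3},\qquad d_*=\min\{n/c,\ r\},\qquad \Delta=\frac{cd^2}{n}.$$

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, the operator norm is $\|\cdot\|$, and $C_U$ is the principal submatrix on $U$. The letters $K$ and $a$ denote large and small positive constants that depend only on $L$ and may change between occurrences.

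## 3 Theoretical Results

We first apply the argument of [1] directly, which gives the scale $n/c$. We then show that each round loses volume, and that no selection can restore it in dimensions above $r$. Finally, we construct curators that match both limits. All proofs are in Appendix A.

> **Lemma 3.1.** For every curator, $C_{t+j}-(1-c)^jC_t$ has rank at most $nj$. Consequently, if $d\ge 9n/c$, then $\mathcal E\ge d/64$.

For $c=1$ and $n>d$, this lemma gives no obstruction. However, the decay in (1) removes variance evenly, while the rank-one terms return it unevenly. Since $\log\det$ is concave, this costs volume.

To measure the cost, fix a set $U$ of $k$ coordinates with $C_{t,U}\succ0$, and let $z_i=C_{t,U}^{-1/2}(y_i)_U$. Given the past, these vectors are independent, centered, isotropic, $L$-Lipschitz images of Gaussians. Put $\tilde z_i=(z_i,1)$ and
$$\tilde D_S=\frac1n\sum_{i\in S}\tilde z_i\tilde z_i^\top-I=\begin{pmatrix}D_S&\bar z\\ \bar z^\top&0\end{pmatrix},\qquad H_S=c\operatorname{tr}D_S-\log\det(I+c\tilde D_S)\ge0 .$$
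In these coordinates the new covariance is $I+cD_S-c^2\bar z\bar z^\top$, the Schur complement of the last entry of $I+c\tilde D_S$. Hence
$$\log\det C_{t+1,U}-\log\det C_{t,U}=c\operatorname{tr}D_S-H_S. \tag{2}$$

> **Lemma 3.2.** Let $k\le n/c$. Given the past, the following hold, with extrema taken over all $S$ of size $n$.
>
> (i) For every fixed symmetric $A$, $\ \big\|\max_S|\langle A,D_S\rangle|\big\|_{L^2}\le K(\sqrt h\|A\|_F+h\|A\|)$.
>
> (ii) $\min_SH_S\ge ac^2k^2/n-Y$ for a random variable with $\|Y\|_{L^2}\le Kch$.
>
> (iii) If $c\le1/2$, or if the model is Gaussian and $k\le n/4$, then $\|\max_SH_S\|_{L^2}\le K(c^2k^2/n+ch)$.
>
> (iv) If the model is Gaussian, $c=1$ and $k\le n/4$, then
> $$\Big\|\max_S\Big|H_S-\frac{k(k+1)}{2n}\Big|\Big\|_{L^2}\le K\Big(k\sqrt{h/n}+h+k^3/n^2\Big).$$

Thus the volume lost in (2) has order $c^2k^2/n$, and selection can restore an amount of order $c\sqrt{hk}$. The two balance at $k=r$.

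> **Theorem 3.3 (Rank collapse).** Let $Kr\le k\le\min\{d,n/c\}$. For every curator, almost surely,
> $$\limsup_{t\to\infty}\frac1t\log\lambda_k(C_t)\le-\frac{ac^2k}{n}.$$
> If $c\le 1/2$ or the model is Gaussian, the same bound holds for $\lambda_k(C_t)/\lambda_1(C_t)$, even with temperature.

The bound on the number of surviving directions does not depend on $d$. Generating more candidates helps little, because $r$ grows only as $\log^{1/3}(eN/n)$.

For the converse, we show that a curator can prescribe the first two moments of the kept samples.

> **Lemma 3.4.** Let $N\ge2n$ and $\alpha=1/1200$. Let $b,\beta\in\mathbb R^d$ satisfy $|b|\le\alpha$, $\max_i|\beta_i|\le\alpha$ and $|\beta|^2\le\alpha^2h$. From $N$ independent standard Gaussian vectors, one can select $n$ that are i.i.d. with mean $b$ and second moment $I+\operatorname{diag}\beta$. If $c\le1/2$ or $n\ge Kd$, the selected sample also satisfies
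> $$\Big\|\frac{|\tilde De_i|^2}{\lambda_{\min}(I+c\tilde D)}\Big\|_{L^2}\le K\Big(\frac dn+\beta_i^2+b_i^2\Big),\qquad i\le d. \tag{3}$$

> **Theorem 3.5 (Optimal error).**
>
> (a) In the Gaussian model with $N\ge2n$ and $d\le ad_*$, one curator achieves $\mathcal E\le K(\Delta+\Delta^2/h)$ from every initialization. It also controls the mean: for every $\delta\in(0,1)$,
> $$\limsup_T\frac1T\sum_{t<T}\Pr\big(|m_t|^2>K\Delta/\delta^3\big)\le\delta.$$
>
> (b) Suppose that $d\le n/c$ and $\Delta\ge Kh$, and that $c\le1/2$ or the model is Gaussian. Then every curator, even with temperature, has $\liminf_t\mathbb E\,\mathrm{err}_t\ge a\Delta^2/h$.

Together, these results identify $d_*$ as the critical dimension of the Gaussian model. If $d\le ad_*$, the long-run error per coordinate can be kept below $Kd/d_*$. If $d\ge Kd_*$, then Lemma 3.1 or Theorem 3.3 applies, and that error is at least $1/64$.

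The rank in Theorem 3.3 is also optimal. Applying the curator of part (a) to $\lfloor ad_*\rfloor$ coordinates keeps that many eigenvalues from tending to zero, by interlacing.

For full retraining we can locate the transition exactly. Let $\iota(p)$ be the mean of a standard normal variable conditioned to lie in its upper tail of probability $p$.

> **Theorem 3.6 (Sharp threshold).** Consider the Gaussian model with $c=1$ and $N\ge2n$. Let $d\to\infty$ with $n/N\to p\in(0,1/2]$ and $n/d^{3/2}\to\kappa\in(0,\infty)$. Put
> $$\kappa_p=\frac1{\sqrt6\,\iota(p)}.$$
> For all sufficiently large $d$:
>
> (a) If $\kappa<\kappa_p$, then for every curator, $\lambda_d(C_t)\to0$ exponentially fast almost surely.
>
> (b) If $\kappa>\kappa_p$, then some curator achieves $\limsup_T\frac1T\sum_{t<T}\mathbb E\|\log C_t\|_F<\infty$.
>
> With temperature, the threshold is $\kappa_p/2$, and below it the condition number of $C_t$ grows exponentially.

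## 4 Predictions

We have not run experiments. Since $\kappa_{1/2}=\sqrt{\pi/12}\approx0.51$, Theorem 3.6 suggests the following test in finite dimension.

> **Prediction 4.1.** If a Gaussian is repeatedly refitted to half of its own samples, the best selection rule needs about $0.51\,d^{3/2}$ kept samples per round to keep the covariance from degenerating. An adjustable temperature halves this number.

Keeping the best points under an objective function is also a form of curation. Theorem 3.3 therefore applies to the Gaussian cross-entropy method with update (1), on every objective. The exponent $3/2$ agrees with the empirical population-size guideline for the related optimizer AMaLGaM [13]. Sharp bounds on such drift were known for product distributions on bits [14].

## 5 Conclusions

Recursive training forgets its previous state and replaces it with rank-one contributions from recent samples. We showed that the resulting loss of volume exceeds what any selection can restore above a critical dimension, and that explicit curators succeed below it.

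Our negative results require moment matching and a Lipschitz bound, and our positive results concern Gaussians. The model admits no real data after initialization. It would be interesting to determine the optimal trade-off between curation and real data, and to treat generators with well-separated modes, for which $L$ is large.

## A Proofs

Besides Gaussian concentration and standard moment inequalities, we use four published facts. Below, $\hat\Sigma$ is the empirical second moment of $n$ independent copies of a vector $v\in\mathbb R^k$ with $\mathbb Evv^\top=I$.

- **(F1)** [15] If $X$ is a centered $L$-Lipschitz image of a standard Gaussian, then $|X^\top AX-\mathbb EX^\top AX|\le K(\sqrt y\|A\|_F+y\|A\|)$ with probability at least $1-2e^{-y}$.
- **(F2)** [16] If $v$ has bounded sub-Gaussian norm, then $\mathbb E\|\hat\Sigma-I\|\le K(\sqrt{k/n}+k/n)$.
- **(F3)** [17] If independent real variables have densities at most $B$, then any linear combination with a unit coefficient vector has density at most $\sqrt2B$.
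- **(F4)** [18] If $\Pr(|\langle\theta,v\rangle|\le s)\le K\sqrt s$ for all unit $\theta$ and $s>0$, and $n\ge12k$, then $\Pr(\lambda_{\min}(\hat\Sigma)\le s)\le(K's)^{n/12}$ for $s\in(0,1)$, where $K'$ depends only on $K$.

### Proof of Lemma 3.1

The last two terms of (1) sum to a positive semidefinite matrix with range in $\operatorname{span}\{y_i:i\in S\}$. Unrolling $j$ steps, as in [1], proves the rank bound. Weyl's inequality then gives
$$\lambda_{i+nj}(C_{t+j})\le(1-c)^j\lambda_i(C_t).$$

Take $j=\lceil2/c\rceil$ and $i=\lceil d/3\rceil$, so that $nj\le d/3$ and $(1-c)^j<1/4$. Either $C_t$ has at least $d/3$ eigenvalues that are at least $2$, or $C_{t+j}$ has at least $d/3$ that are at most $1/2$. Each such eigenvalue has $\lambda-1-\log\lambda\ge0.19$. Hence $\mathrm{err}_t+\mathrm{err}_{t+j}\ge d/32$, and we average over $t$. ∎

### Proof of Lemma 3.2

**(i)** For a fixed $S$, apply (F1) to the concatenated vectors and the matrix $I_n\otimes A/n$. Replace $y$ by $nh+y$, take a union bound over $S$, and integrate the tail.

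**(ii)** Let $\phi_0(x)=x-\log(1+x)$, so that $H_S=\operatorname{tr}\phi_0(c\tilde D_S)$. Let $\phi$ equal $\phi_0$ on $[-1/2,\infty)$, and continue it along its tangent line to the left. Then $\phi\le\phi_0$, and for $x\ge-1$,
$$\tfrac18\min(x^2,|x|)\le\phi(x)\le x^2,\qquad (1+x)\phi'(x)^2\le2\min(x^2,|x|).$$

Put $H_S^\circ=\operatorname{tr}\phi(c\tilde D_S)$ and $\mu^2=\mathbb EH_S^\circ$ for a fixed $S$. We first show that $\mu^2\asymp c^2k^2/n$. The upper bound follows from $\mathbb E\|\tilde D_S\|_F^2\le\mathbb E|\tilde z|^4/n\le Kk^2/n$.

For the lower bound, note that $\|\tilde z\tilde z^\top-I\|_F\ge|z|^2$, whose mean is $k$. Symmetrization, the Khintchine–Kahane inequality and Jensen's inequality give $\mathbb E\|\tilde D_S\|_F\ge ak/\sqrt n$. By Cauchy–Schwarz, (F2) and $k\le n/c$,
$$\mu^2\ge\mathbb E\frac{c^2\|\tilde D_S\|_F^2}{8(1+c\|\tilde D_S\|)}\ge\frac{c^2(\mathbb E\|\tilde D_S\|_F)^2}{8(1+c\,\mathbb E\|\tilde D_S\|)}\ge\frac{ac^2k^2}n .$$

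Next, let $\tilde Z$ have rows $\tilde z_i$ for $i\in S$, and let $x_j$ be the eigenvalues of $c\tilde D_S$. The gradient of $H_S^\circ$ in $\tilde Z$ is $\frac{2c}n\tilde Z\phi'(c\tilde D_S)$. Its squared norm is
$$\frac{4c}n\sum_j(c+x_j)\phi'(x_j)^2\le\frac{64c}nH_S^\circ .$$
So $\sqrt{H_S^\circ}$ is $4L\sqrt{c/n}$-Lipschitz in the latent Gaussians. Concentration and a union bound show that $Y=\max_S(\sqrt{H_S^\circ}-\mu)^2$ satisfies $\|Y\|_{L^2}\le Kch$. For every $S$,
$$\mu^2/2-Y\le H_S^\circ\le2\mu^2+2Y. \tag{4}$$
Since $H_S\ge H^\circ_S$, this proves (ii).

**(iv)** For a fixed $S$, the Bartlett decomposition of the centered sample covariance, together with $n|\bar z|^2\sim\chi^2_k$, gives
$$H_S=\frac Xn+\sum_{j=1}^k\phi_0(X_j/n-1),$$
where $X\sim\chi^2_{k(k+1)/2}$ and $X_j\sim\chi^2_{n-j}$ are independent. By (F1) and a union bound, the largest deviation of $X/n$ from its mean has $L^2$ norm at most $K(k\sqrt{h/n}+h)$.

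Direct integration gives
$$\mathbb E\,e^{\frac n4\phi_0(X_j/n-1)}=\Big(\frac ne\Big)^{n/4}2^{-j/2}\,\frac{\Gamma(n/4-j/2)}{\Gamma(n/2-j/2)} .$$
At $j=0$ this is bounded, by Stirling's formula. For $0\le j\le n/4$, its logarithmic derivative in $j$ is $\frac12\log\frac{n-j}{n-2j}+O(1/n)$. It is therefore at most $Ke^{Kj^2/n}$. Markov's inequality and a union bound show that the maximum over $S$ of the nonnegative sum has $L^2$ norm at most $K(h+k^3/n^2)$.

**(iii)** If $c\le1/2$, then $H_S=H_S^\circ$ and (4) applies. Otherwise use $\phi_0(cx)\le\phi_0(x)$ and (iv). ∎

### Proof of Theorem 3.3

Since $k\le n/c$,
$$c\sqrt{h/k}+\frac{ch}k\le\frac{c^2k}n\Big[(r/k)^{3/2}+(r/k)^3\Big]. \tag{5}$$

Fix $U$ of size $k$. If $\det C_{t,U}$ ever vanishes, it remains zero. Until then, Lemma 3.2(i) and (ii) bound the increment (2) from above by a variable with bounded conditional second moment. By (5), its conditional mean is at most $-ac^2k^2/n$ once $k/r$ is large. The strong law for martingale differences gives
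$$\limsup_t\frac1t\log\det C_{t,U}\le-\frac{ac^2k^2}n .$$
The first claim follows from $\lambda_k(C)^k\le\lambda_1(C)\cdots\lambda_k(C)\le\sum_{|U|=k}\det C_U$.

For the second claim, divide $C_t$ by the product of the temperatures used so far. This preserves eigenvalue ratios and restores (2), so the bound on $\lambda_k$ still holds.

Take $U'$ of size $k'=\lceil\gamma k\rceil$, where $\gamma\le1/16$ is a small constant. For $k/r$ large we have $k'\le2\gamma k$, so $k'\le n/4$ when $c>1/2$. Using $\lambda_1^{k'}\ge\det C_{U'}$, Lemma 3.2(i) and (iii), and the strong law,
$$\liminf_t\frac1t\log\lambda_1(C_t)\ge-K\Big(\frac{c^2k'}n+c\sqrt{h/k'}+\frac{ch}{k'}\Big).$$
Choose $\gamma$ small and then $k/r$ large. By (5), the decay rate on the right is at most half the rate proved for $\lambda_k$. ∎

### Proof of Lemma 3.4

**Bounded tilts.** We use a standard truncation iteration. Let $\Pi$ be the projection, in Gaussian $L^2$, onto polynomials of degree at most two. For such a polynomial $q$, put $Tq=q\mathbf 1\{|q|\le18\|q\|_2\}$. Hypercontractivity gives $\mathbb Eq^4\le81\|q\|_2^4$, so $\|q-Tq\|_2\le\|q\|_2/2$.

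Set $q_0=q$ and $q_{j+1}=\Pi(q_j-Tq_j)$. Then $\hat q=\sum_jTq_j$ satisfies $\Pi\hat q=q$ and $\|\hat q\|_\infty\le36\|q\|_2$.

**The target law.** Split the coordinates greedily into at most $2h$ groups $G$, each with $\sum_{i\in G}\beta_i^2\le2\alpha^2$. Within each group, apply the construction to $q_G=\sum_{i\in G}2\beta_i(z_i^2-1)$. This gives $\|\hat q_G\|_\infty\le144\alpha$. Define two densities relative to the Gaussian law:
$$w_1=\prod_G(1+\hat q_G),\qquad w_2=1+4\sqrt{\pi/2}\,|b|\operatorname{sign}\langle b,z\rangle .$$
The first has mean $0$ and second moment $I+4\operatorname{diag}\beta$. The second has mean $4b$ and second moment $I$.

Let $B=\lfloor N/n\rfloor\ge2$. Since $h\le4\log B$, we have $w_1\le e^{288\alpha h}\le B$. Also $w_2\le 2$, so $w=(w_1+w_2)/2\le B$.

**Selection.** Form $n$ disjoint blocks of $B$ candidates. Choose $W$ with $(1-1/W)^{B-1}=1/2$, and note that $W\ge B$. In each block, scan the first $B-1$ candidates, accepting each with probability $w(z)/W$. Keep the first accepted candidate, or the last candidate in the block if none is accepted. The outputs are i.i.d. with density $(w+1)/2$, which has the required moments.

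**Proof of (3).** Fix a unit vector $v$. Under $w_1$, the variable $\langle v,z\rangle$ is a sum of independent centered terms, each with density at most twice that of $\mathcal N(0,|v_G|^2)$. It therefore has bounded sub-Gaussian norm and, by (F3), bounded density. Both properties also hold under $w_2$ and under the Gaussian law, and hence under the output law.

The vector $\tilde De_i$ has mean $\beta_ie_i+b_ie_{d+1}$. Its fluctuation is an average of $n$ independent centered vectors of $L^8$ norm at most $K\sqrt d$. By the Marcinkiewicz–Zygmund inequality,
$$\big\||\tilde De_i|^2\big\|_{L^4}\le K(d/n+\beta_i^2+b_i^2).$$

By Hölder's inequality, it remains to bound $\lambda_{\min}(I+c\tilde D)^{-1}$ in $L^4$. For $c\le1/2$ it is at most $2$. Otherwise it is at most $2/\lambda_{\min}(I+\tilde D)$.

For a unit vector $(v,v_0)\in\mathbb R^{d+1}$ and $s\le1/4$, the density bound gives
$$\Pr(|\langle v,z\rangle+v_0|\le s)\le Ks/|v|.$$
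If $|v|\le1/2$, then $|v_0|\ge1/2$, and Markov's inequality also bounds this probability by $K|v|$. In all cases it is at most $K\sqrt s$. The second moment of $\tilde z$ is within $2\alpha$ of $I$. So (F4), applied after whitening, gives the required bound when $n\ge Kd$. ∎

### Proof of Theorem 3.5(a)

Let $\varepsilon\le\alpha$ be a small constant, and put $\rho=cd/n=\Delta/d$. By choosing $a\le\varepsilon^2$, the assumption $d\le ad_*$ gives
$$\rho\le\varepsilon^2\min\{1,\sqrt{h/d}\}.$$

**The curator.** Work in an eigenbasis of $C=C_t$, write $m=m_t$, and use primes for the next round. Define
$$j_i=\lambda_i+\lambda_i^{-1}-2,\qquad J=\sum_ij_i,\qquad \gamma_i=\lambda_i-\lambda_i^{-1}.$$
Then $\mathrm{err}_t\le J/2$. Since $\gamma_i^2=j_i(j_i+4)$, we have $j_i\le\min(\gamma_i^2,|\gamma_i|)\le5j_i$.

Put $\sigma=\sum_i\min(\gamma_i^2,1)\le\min(d,5J)$ and $\tau=\min(1,\sqrt{h/\sigma})$. It follows that
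$$\rho\le\varepsilon^2\tau,\qquad \tau J\ge\min\{J,\sqrt{hJ/5}\}. \tag{6}$$
With $u=C^{-1/2}m$ and $\zeta=\min(1,\sqrt\rho/|u|)$, apply Lemma 3.4 to the whitened candidates, using
$$\beta_i=-\varepsilon\tau\operatorname{sign}(\gamma_i)\min(|\gamma_i|,1),\qquad b=-\zeta u .$$
Its hypotheses hold because $|\beta|^2\le\varepsilon^2h$ and $|b|^2\le\rho$, and because $d\le2\varepsilon^2n$ when $c>1/2$.

**Covariance.** We have $C'=C^{1/2}MC^{1/2}$, where $M\preceq I+cD$ and $M^{-1}$ is the upper left block of $(I+c\tilde D)^{-1}$. The identity $(1+x)^{-1}=1-x+x^2/(1+x)$ gives
$$0\le J'\le J+X+R,\qquad X=c\sum_i\gamma_iD_{ii},\qquad R=c^2\sum_i\frac{|\tilde De_i|^2}{\lambda_i\,\lambda_{\min}(I+c\tilde D)} .$$

Conditionally on the past, $-5c\varepsilon\tau J\le\mathbb EX\le-c\varepsilon\tau J$. The kept coordinates have bounded fourth moments, and $\sum_i|\gamma_i|\le J+2\sqrt{dJ}$. Hence
$$\operatorname{Var}X\le Kc^2J(J+d)/n\le KcJ(\Delta+\varepsilon^2\tau J).$$
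Since $\lambda_i^{-1}\le2+j_i$, we have $\sum_i\beta_i^2/\lambda_i\le11\varepsilon^2\tau J$ and $\sum_ib_i^2/\lambda_i\le\rho(2+J)$. So (3) and (6) give
$$\|R\|_{L^2}\le Kc(\Delta+\varepsilon^2\tau J).$$

These constants do not depend on $\varepsilon$. Expanding the square,
$$\mathbb EJ'^2-J^2\le-2c\varepsilon\tau J^2+Kc(\varepsilon^2\tau J^2+\Delta J+\Delta^2).$$
Fix $\varepsilon\le1/K$, and put $e_*=\Delta+\Delta^2/h$. By (6), the right side is at most $-c\Delta J$ once $J$ exceeds a large constant times $e_*$. Therefore, for every $J$,
$$\mathbb EJ'^2-J^2\le c\Delta(Ke_*-J).$$
Summing over time gives $\limsup_T\frac1T\sum_{t<T}\mathbb EJ_t\le Ke_*$, which proves the bound on $\mathcal E$.

**Mean.** Since $m'=m+cC^{1/2}\bar z$ and $\operatorname{tr}C\le2d+J$,
$$\mathbb E|m'|^2\le(1-c\zeta)|m|^2+2c^2(2d+J)/n .$$
As $e_*\le2d$, the long-run average of $\mathbb E\,\zeta|m|^2$ is at most $K\rho$. By Markov's inequality, outside events of long-run probability $\delta$,
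$$\zeta|m|^2\le K\rho/\delta\qquad\text{and}\qquad 2+J\le Kd/\delta .$$
Also $\zeta|m|^2\ge\min\{|m|^2,\ |m|\sqrt{\rho/(2+J)}\}$. These bounds imply $|m|^2\le K\rho d/\delta^3=K\Delta/\delta^3$. ∎

### Proof of Theorem 3.5(b)

A singular covariance remains singular and has infinite error, so we may assume that $C_t\succ0$ almost surely for every $t$.

Let $Q\ge16$ be a constant. Since $d\ge\Delta\ge Kh$, we can partition the coordinates into sets $U_1,\dots,U_Q$ of size at most $2d/Q$. Define
$$f(C)=\sum_l\log\det C_{U_l}-\log\det C .$$
Temperature does not change $f$. Also $f(C_t)\le2\,\mathrm{err}_t$, because $\log\det C_U\le\operatorname{tr}C_U-|U|$.

Let $P_l$ be the orthogonal projection onto $C^{1/2}\mathbb R^{U_l}$, and put $A=\sum_lP_l-I$. If $\bar C$ is the block-diagonal part of $C$, then $\sum_lP_l=C^{1/2}\bar C^{-1}C^{1/2}$. Its eigenvalues $\omega_i$ lie in $(0,Q]$ and sum to $d$. Consequently $\|A\|\le Q$ and
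$$f=\sum_i(\omega_i-1-\log\omega_i)\ge\|A\|_F^2/(2Q).$$

Applying (2) to each block and to the whole space,
$$f'-f=c\langle A,D_S\rangle+H_S^{[d]}-\sum_lH_S^{U_l}.$$
By Lemma 3.2, its conditional expectation is at least
$$ac\Delta-Kc\Delta/Q-KQch-Kc\sqrt{Qhf}.$$
Fix $Q$ large, and then require $\Delta/h$ to be large. The arithmetic–geometric mean inequality gives
$$\mathbb Ef'\ge f+ac\Delta-Kc\sqrt{hf}\ge\Big(1-\frac{K'ch}\Delta\Big)f+\frac{ac\Delta}2 .$$
For $\Delta\ge K'h$, the coefficient of $f$ lies in $[0,1)$. Iterating proves the claim. ∎

### Proof of Theorem 3.6

In this proof, constants may depend on $p$ and $\kappa$, and $o(1)$ terms are uniform as $d\to\infty$.

**Two estimates.** Let $M$ be the empirical covariance of the kept whitened points. Let $\pi_j=\det M_{[j]}/\det M_{[j-1]}$ be its Cholesky pivots. Equivalently, $n\pi_j$ is the squared distance of column $j$ of the data matrix from the span of the preceding columns and the all-ones vector.

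For $\theta\in\mathbb R^d$, set $\theta_{d+1}=0$ and $V(\theta)=\sum_k|\theta_k-\theta_{k+1}|$. Summation by parts and Lemma 3.2(iv) give
$$\begin{aligned}\sum_j\theta_j\log\pi_j&=\sum_j\theta_jD_{jj}-\sum_k(\theta_k-\theta_{k+1})H^{[k]}\\&=\sum_j\theta_j(D_{jj}-j/n)+O(d^{1/4}V(\theta)),\end{aligned} \tag{7}$$
where the error is bounded in $L^2$ after taking the maximum over $S$.

Next, let $\theta$ be a unit vector with $\max_j|\theta_j|=o(1)$, and consider the score $q(z)=\sum_j\theta_j(z_j^2-1)$. By the central limit theorem and its bounded variance, $q/\sqrt2$ tends to $\mathcal N(0,1)$ in Wasserstein-1 distance. The average of the $n$ largest of $N$ numbers is $1/n$-Lipschitz in $\ell^1$. Coupling the scores with normal variables therefore gives
$$\mathbb E\max_S\sum_j\theta_jD_{jj}=\sqrt2\,\iota(p)+o(1). \tag{8}$$

Finally, the vector $(j/n)_{j\le d}$ has norm $s+o(1)$, where $s=1/(\sqrt3\kappa)$. The condition $\kappa<\kappa_p$ is exactly $s>\sqrt2\,\iota(p)$.

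**Part (a).** Whiten with the Cholesky factor of $C_t$. Then each round multiplies the $j$th pivot of $C_t$ by $\pi_j$.

Take the unit vector with $\theta_j\propto j$, for which $V(\theta)=O(d^{-1/2})$. By (7) and (8), every curator has
$$\mathbb E\sum_j\theta_j\log\pi_j\le\sqrt2\,\iota(p)-s+o(1)<0,$$
and the conditional second moments are bounded. By the strong law, the $\theta$-weighted sum of the log pivots of $C_t$ tends to $-\infty$ at a linear rate. All weights are positive and every pivot is at least $\lambda_d(C_t)$. This proves (a).

**Part (b): reduction to one round.** Work in an eigenbasis, with $C=\operatorname{diag}(e^{\ell_j})$ and $\ell_1\ge\dots\ge\ell_d$. Let $\ell'$ be the ordered log eigenvalues of $C^{1/2}MC^{1/2}$. By the min–max principle, $|\ell'-\ell|^2\le d\|\log M\|^2$.

For $k<d$, the product of the top $k$ eigenvalues is at most the sum of the principal $k$-minors. Every $k$-set $U\ne[k]$ has $\sum_{j\in U}\ell_j\le\sum_{j\le k}\ell_j-(\ell_k-\ell_{k+1})$. Hence
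$$\sum_{j\le k}(\ell_j'-\ell_j)\le\log\det M_{[k]}+e^{-(\ell_k-\ell_{k+1})}\sum_{|U|=k}\frac{\det M_U}{\det M_{[k]}} .$$
For $k=d$, the left side equals $\log\det M$. Summing by parts and using $xe^{-x}\le1$,
$$|\ell'|^2\le|\ell|^2+2\sum_j\ell_j\log\pi_j+d\|\log M\|^2+2\sum_{k<d}\sum_{|U|=k}\frac{\det M_U}{\det M_{[k]}} . \tag{9}$$
For large $d$, the last two terms are integrable for each fixed $S$, by the Bartlett decomposition. There are finitely many $S$, so their expectation is at most a finite constant $K_d$ under every selection rule.

We claim that there is $\varepsilon>0$ such that, for every nonincreasing unit vector $\theta$, some selection rule has
$$\mathbb E\sum_j\theta_j\log\pi_j\le-\varepsilon. \tag{10}$$
With $\theta=\ell/|\ell|$, (9) then gives $\mathbb E|\ell'|^2\le|\ell|^2-2\varepsilon|\ell|+K_d$, which also holds when $\ell=0$. Summing over time proves (b).

**Proof of (10).** Let $G=\{j:|\theta_j|>d^{-1/3}\}$. Then $|G|\le d^{2/3}$ and
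$$\frac dn\sum_{j\in G}|\theta_j|\le\frac{d^{4/3}}n=o(1). \tag{11}$$
If the selection ignores coordinate $j$, then $\mathbb ED_{jj}=0$ and $n\pi_j\sim\chi^2_{n-j}$, so $\mathbb E\log\pi_j=O(d/n)$. Let $\varepsilon_0\le1/2$ be a positive constant, chosen in Case 1.

*Case 1: $|\theta_{G^c}|<\varepsilon_0$.* Apply Lemma 3.4 to the coordinates in $G$ only, with $b=0$ and $\beta=-\eta\theta_G$, where $\eta\le\alpha$. The coordinates outside $G$ contribute at most $K\varepsilon_0d^{3/2}/n\le K\varepsilon_0$ to (10).

For $j\in G$, let $\pi_j^G$ be the corresponding pivot of $M_G$. The ignored columns are independent standard Gaussians. Projecting them out removes a uniformly random subspace of dimension at most $d$ from a space of dimension at least $n-d$. So $\pi_j/\pi_j^G$ is a beta variable (or equals $1$), with expected logarithm $O(d/n)$. By (11), replacing $\pi_j$ by $\pi_j^G$ changes the expectation by $o(1)$.

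Now apply the first equality in (7) within $G$, where $V(\theta_G)\le3$. Since $\phi_0(x)\le x^2/(1+x)$, each term $H$ is at most $\|\tilde D\|_F^2/\lambda_{\min}(I+\tilde D)$, with $\tilde D$ formed from the coordinates in $G$. By (3), its expectation is at most $K(|G|^2/n+\eta^2)$, and $|G|^2/n=o(1)$. The left side of (10) is therefore at most
$$-\eta/2+K\eta^2+K\varepsilon_0+o(1).$$
Choose $\eta$ small and then $\varepsilon_0$ small.

*Case 2: $|\theta_{G^c}|\ge\varepsilon_0$.* Keep the $n$ points with the smallest score $\sum_{j\notin G}\theta_j(z_j^2-1)$. Let $\bar\theta$ be $\theta$ with its entries clipped to $[-d^{-1/3},d^{-1/3}]$. It is monotone, so $V(\bar\theta)\le3d^{-1/3}$, and the error in (7) for $\bar\theta$ is $o(1)$.

The selection ignores $G$, so by (11) the remainder $\theta-\bar\theta$ contributes $o(1)$, as do the terms $\bar\theta_j(D_{jj}-j/n)$ with $j\in G$. Applying (8) to $-\theta_{G^c}/|\theta_{G^c}|$ and using Cauchy–Schwarz,
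$$\mathbb E\sum_j\theta_j\log\pi_j\le-|\theta_{G^c}|\big(\sqrt2\,\iota(p)-s\big)+o(1).$$
This proves (10).

**Temperature.** The centered vector $\big((j-\frac{d+1}2)/n\big)_{j\le d}$ has norm $s/2+o(1)$.

In part (a), take $\theta$ proportional to this vector. Since $\sum_j\theta_j=0$, the weighted sum of log pivots is unaffected by temperature, and it is at least $-\|\theta\|_1\log(\lambda_1/\lambda_d)$. It tends to $-\infty$ linearly when $s/2>\sqrt2\,\iota(p)$.

In part (b), rescale to $\det C=1$ after each round. This can only decrease $|\ell|$, and it ensures $\sum_j\theta_j=0$ from the first rescaling on. By (11), we may then replace $j/n$ by the centered vector in Case 2, at a cost of $o(1)$. Case 1 is unchanged. In both parts $s$ is replaced by $s/2$, so the threshold becomes $\kappa_p/2$. ∎
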